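# Reciprocity and Fair Division under Strategic Risk Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strategic risk aversion can raise effort and curb free-riding in one-shot collaborative games. Agents that meet repeatedly have a second route to collaboration, *reciprocity*, which requires them to rely on each other. We ask what strategic risk aversion does to reciprocity, and we answer the question for finite two-player games. For fixed risk aversion $\tau$ and entropy regularization $\epsilon$, risk-averse quantal response equilibria obey a folk theorem as the discount factor $\gamma$ tends to one, so free-riding returns. Risk aversion takes effect at the scale $\theta=(1-\gamma)\tau\epsilon$. As $\gamma\to1$ and $\epsilon\to0$, we give an explicit formula for the limit set of risk-adjusted equilibrium values, valid for every game and all but countably many $\theta$. It follows that every symmetric game with gains from collaboration has a critical level $\theta^\star$. Just below it, an equilibrium with a nearly efficient and nearly equal split is nearly optimal for *both* players among all equilibria. In the prisoner's dilemma $\theta^\star=1$, and above this level collaboration disappears.

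## 1 Introduction

Qu, Zhang, Lanzetti and Mazumdar [1] propose strategic risk aversion as a way to train collaborative agents. Each agent guards against a fictitious adversary who can distort the partner's play at a KL cost. The resulting solution concept is the risk-averse quantal response equilibrium (RQE) [2]. The proposal rests on two "free-lunch" theorems: risk aversion raises the shared reward in quadratic aggregative games, and it limits free-riding in finite symmetric games. Both theorems concern games that are played once.

Trained agents, however, interact over many steps and can react to what their partner did. Risk-neutral agents can use this ability to sustain efficient collaboration, and also to sustain almost any unequal division of its gains [8]. The effect of risk aversion on such arrangements is unclear. It might remove the unequal ones, as it does in one-shot games. It might also remove the efficient ones, because a promised favor is worth little to an agent who doubts it. We therefore ask:

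> *Which long-run arrangements can two strategically risk-averse agents sustain?*

A short calculation suggests the answer. A partner $j$ with entropy regularization $\epsilon_j$ plays an action of regret $\Delta$ with probability about $e^{-\Delta/\epsilon_j}$. The adversary of player $i$ can therefore force this action at a price of about $\Delta/(\tau_i\epsilon_j)$. The largest regret that $j$ can suffer is the loss of its whole stake $v_j/(1-\gamma)$, where $v_j$ is its per-step surplus. So the price is at most about
$$\frac{v_j}{(1-\gamma)\tau_i\epsilon_j}.$$
A player can thus count on a surplus only if the partner has a surplus to lose. We turn this observation into an exact characterization.

**Contributions:**

- **A folk theorem (Theorem 4.1):** No fixed degree of risk aversion prevents patient players from sustaining unequal divisions. The free-riding theorem of [1] does not extend to repeated play with a threshold independent of $\gamma$.
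- **The limit set at the critical scale (Theorem 4.3):** We prove matching outer and inner bounds on the equilibrium values when $(1-\gamma)\tau_i\epsilon_j\to\theta_i$. No assumption on the payoffs is needed.
- **Selecting a division (Theorem 4.4):** Suitable degrees of risk aversion make any prescribed efficient division nearly optimal for both players. In symmetric games, equal degrees select the equal split.
- **Realized play (Theorem 4.7):** In social dilemmas, the equilibrium returns jump from the whole individually rational set to mutual shirking at $\theta_1\theta_2=1$.

## 2 Related Work

RQE were introduced by Mazumdar, Panaganti and Shi [2]. Zhang and Mazumdar [3, 4] extend them to discounted Markov games. They prove that the Bellman operator contracts under a monotonicity assumption, for discount factors below a threshold. Gonzales et al. [5] study learning over a finite horizon. We use the KL and entropy objective of [1] and study the regime $\gamma\to1$. To our knowledge, the set of RQE has not been described in this regime.

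Other recent work examines how risk attitudes affect cooperation in matrix games. Mohammadi, Gao and Zhang [6] show that entropic risk aversion steers evolutionary dynamics in coordination games toward the maximin equilibrium. Hashidate [7] combines multiplier preferences with logit responses in a model of social preferences.

In repeated games, the risk-neutral benchmark is the folk theorem of Fudenberg and Maskin [8]. Blonski and Spagnolo [12] measure the strategic risk of cooperation in the repeated prisoner's dilemma in the spirit of risk dominance. Kochov and Song [13] prove folk and anti-folk results for recursive preferences, which are driven by attitudes to the intertemporal distribution of risk. Our restriction has a different origin: the partner's regret sets the price of distrusting the partner.

Our constructions use self-generation, due to Abreu, Pearce and Stacchetti [9], and the half-space method of Fudenberg, Levine and Maskin [10, 11]. The divisions selected in social dilemmas are Kalai's proportional bargaining solutions [14].

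## 3 Problem Setup

Two players have action sets with $2\le|\mathcal A_i|\le n$ and payoffs $u=(u_1,u_2)$ on $\mathcal A=\mathcal A_1\times\mathcal A_2$. We write $a,x$ for pure and mixed actions of player 1, and $b,y$ for those of player 2. The partner of $i$ is $j$. Anything stated for player 1 applies to player 2 with the roles exchanged. Vector inequalities, including strict ones, hold in each coordinate. We write $\mathrm{sp}$ for the maximum minus the minimum of a function, and $\|u\|=\max_{i,a,b}|u_i(a,b)|$.

The payoffs are arbitrary unless we say otherwise. The motivating case is a *symmetric collaborative game* [1], where $u_1=R(a,b)-c(a)$ and $u_2=R(a,b)-c(b)$ for a symmetric reward $R$ and a cost $c$.

Let $\underline u_i(x)$ and $\overline u_i(x)$ be the smallest and largest expected payoffs of a mixed action $x$ of player $i$ over the partner's actions. Adding a constant to $u_i$ does not affect behavior, so **we normalize the security levels to zero**: $\max_x\underline u_i(x)=0$. Define
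$$F=\operatorname{conv}u(\mathcal A),\qquad F^+=\{v\ge0:\ v\le f\text{ for some }f\in F\}.$$
The set $F^+$ contains $0$, since both players can use security strategies.

**RQE of a matrix game.** Fix $\tau_i,\epsilon_i>0$, and let $\mathrm{Ent}(x)\in[0,\log n]$ be the Shannon entropy. In a game $Q=(Q_1,Q_2)$, player 1 maximizes
$$
\begin{aligned}
U_1(x,y)&=\min_{p\in\Delta(\mathcal A_2)}\Big\{Q_1(x,p)+\tfrac1{\tau_1}\mathrm{KL}(p,y)\Big\}+\epsilon_1\mathrm{Ent}(x)\\
&=-\tfrac1{\tau_1}\log\sum_b y(b)e^{-\tau_1Q_1(x,b)}+\epsilon_1\mathrm{Ent}(x).
\end{aligned}\tag{1}
$$
An RQE is a Nash equilibrium of $(U_1,U_2)$, and its *value* is the pair of these utilities. One exists by Kakutani's theorem, since each $U_i$ is continuous and is concave in the player's own strategy. Adding a constant vector to $Q$ preserves the RQE and shifts their values by that vector.

**Repeated play.** We model memory by a public state that does not affect payoffs.

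**Definition 3.1 (RQE of the repeated game).** A *repetition* of $u$ is a Markov game with a finite state set, a transition kernel $P$, an initial distribution $\rho_0$, a discount factor $\gamma\in(0,1)$, and rewards $u$ at every state. An *RQE of the repeated game* consists of a repetition, Markov policies $\pi$ and vectors $V(s)\in\mathbb R^2$ with the following property. At each state $s$, the pair $\pi(s)$ is an RQE with value $V(s)$ of the matrix game
$$Q^s(a,b)=u(a,b)+\gamma\sum_{s'}P(s'\mid s,a,b)V(s').$$

This is the Markov RQE for the objective in [1, Appendix D], written in Bellman form (see [4, Proposition 2.6]). In the language of repeated games, the players follow a finite automaton with public randomization.

An RQE has a risk-adjusted *value* $v$ and a *return* $f$:
$$v=(1-\gamma)\,\mathbb E_{s\sim\rho_0}V(s),\qquad f=(1-\gamma)\,\mathbb E_\pi\sum_{k\ge0}\gamma^ku(a_k,b_k)\in F.$$
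The players maximize their values and actually receive their returns. In a symmetric collaborative game, $|f_1-f_2|$ is the difference between the players' discounted average costs. Following [1], we call it the *degree of free-riding*.

## 4 Folk Theorems for Strategic Risk Aversion

We first hold risk aversion fixed and then let it grow with the players' patience. All theorems are proved in Appendix A.

### 4.1 Fixed Risk Aversion Leaves the Folk Theorem Intact

Let $m_i=\max_x\{\underline u_i(x)+\epsilon_i\mathrm{Ent}(x)\}\in[0,\epsilon_i\log n]$ be the regularized security level. Every RQE has $v_i\ge m_i$ (Lemma A.2).

**Theorem 4.1 (patience defeats fixed risk aversion).** *Fix $\tau_i,\epsilon_i>0$. Let $v$ be an interior point of $F$ with $v_i>m_i$ for both players. For all $\gamma$ sufficiently close to $1$, the repeated game has an RQE with value $v$.*

The main device is compensation. A deviator makes up the victim's loss through future play, so the victim has nothing to fear from the deviation.

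**Example 4.2.** Take the collaborate-or-defect game of [1]. The reward is $1$ if someone plays C and $0$ otherwise, playing C costs $0.4$, and $\epsilon_i=0.2$. After normalization,
$$u_1(\mathrm C,\cdot)=0,\qquad u_1(\mathrm D,\mathrm C)=0.4,\qquad u_1(\mathrm D,\mathrm D)=-0.6.$$
Here $m_i=0.2\log(1+e^{-3})<0.01$, so the theorem applies to $v=(0.38,0.015)$. Lemma A.2 gives $f_1\ge0.38-0.2\log2>0.24$, while $f_1+f_2\le0.4$. For *every* $\tau$, sufficiently patient players therefore have an RQE with degree of free-riding above $0.08$. In the one-shot game, the degree tends to zero as $\tau$ grows [1].

### 4.2 Risk Aversion Ties Each Player's Value to the Partner's

For $\theta=(\theta_1,\theta_2)>0$, a *$\theta$-sequence* is a sequence of parameters along which
$$\gamma\to1,\qquad\epsilon_i\to0,\qquad(1-\gamma)\tau_i\epsilon_j\to\theta_i\qquad(i=1,2).$$
We impose no relation between the speeds of the first two limits.

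Let $\mu(x)$ be the smallest probability that $x$ assigns to an action. For $t\ge0$, define
$$G_i(t)=\max_{\substack{x,x'\in\Delta(\mathcal A_i)\\0\le d\le t}}\min\Big\{\overline u_i(x),\ \ \underline u_i(x)+t-d\mu(x),\ \ \underline u_i(x')+d-d\mu(x')\Big\}.\tag{2}$$
This will be the largest value that player $i$ can sustain when its adversary pays at most $t$ for a deviation of the partner. Define
$$
\begin{aligned}
T(\theta)&=\{v\in F^+:\ v_1\le G_1(v_2/\theta_1),\ \ v_2\le G_2(v_1/\theta_2)\},\\
E(\theta)&=\{v\ge0:\ v\le v^\circ\text{ for some }v^\circ\in T(\theta)\}.
\end{aligned}
$$
Both sets are compact and shrink as $\theta$ grows.

**Theorem 4.3 (the limit set).** *For every finite two-player game and every $\theta$-sequence:*

1. *every limit point of RQE values lies in $E(\theta)$;*
2. *for every $\alpha>1$, every point of $E(\alpha\theta)$ is a limit of RQE values.*

*Consequently, for all but countably many $\theta$ on each ray from the origin, the set of RQE values converges to $E(\theta)$ in Hausdorff distance.*

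Formula (2) can be read as follows. The partner's favorite action is free for the adversary, which gives the first term. Any other action costs at most $t$, which gives the second. The threat that creates this price must be attached to some action of player $i$, so a deviation triggers it with probability at least $\mu(x)$. Afterwards the partner has nothing left to lose, and this costs player $i$ an amount $d$. The third term describes the recovery from that state.

If one of player $i$'s actions is weakly dominated by another, we may take $\mu(x)=\mu(x')=0$, with $d=t$ and $x'$ a security strategy. The formula then simplifies to
$$G_i(t)=\max_x\min\{\overline u_i(x),\ \underline u_i(x)+t\}.$$

### 4.3 Critical Risk Aversion Selects a Division of the Surplus

Under the usual folk theorem, the players typically disagree about which efficient equilibrium to play. Strategic risk aversion can remove this disagreement without sacrificing efficiency.

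**Theorem 4.4 (risk selects a division).** *Let $f^\star>0$ be a Pareto-efficient point of $F$, and set*
$$\theta_i^\star=\frac{f_j^\star}{\min\{t:\ G_i(t)\ge f_i^\star\}}.$$
*Then $E(\theta^\star)=[0,f_1^\star]\times[0,f_2^\star]$. Moreover, let $\eta>0$ and let $\alpha<1$ be sufficiently close to $1$. Along every $\alpha\theta^\star$-sequence, eventually:*

1. *some RQE has both its value and its return within $\eta$ of $f^\star$;*
2. *no RQE gives either player $i$ a value above $f_i^\star+\eta$.*

In a symmetric collaborative game with $\max(u_1+u_2)>0$, take $f_1^\star=f_2^\star=\frac12\max(u_1+u_2)$. Then $\theta_1^\star=\theta_2^\star$. The selected equilibrium has nearly maximal welfare and almost no free-riding, and neither player values any other equilibrium appreciably more. This is a long-run counterpart of both free-lunch theorems of [1].

**Example 4.5 (social dilemmas).** Call the game a *social dilemma* if $F$ contains a vector $f>0$ and each player has an action $0$ ("shirk") with two properties. It is strictly dominant, and it minimizes the partner's payoff whatever the partner plays. The prisoner's dilemma and the standard linear public goods game are examples.

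Here $G_i(t)=\min\{t,\max u_i\}$, attained by shirking with $d=t$. Hence
$$T(\theta)=\{v\in F^+:\ \theta_1v_1\le v_2,\ \ \theta_2v_2\le v_1\}.$$
This wedge narrows as risk aversion grows. It becomes a segment at $\theta_1\theta_2=1$ and equals $\{0\}$ beyond that. On the critical curve, its endpoint is Kalai's proportional solution with $v_2/v_1=\sqrt{\theta_1/\theta_2}$. The player with the larger $\theta_i$ receives the smaller share. Equal parameters give the egalitarian solution, even when the payoffs are asymmetric.

**Example 4.6.** Return to the payoffs of Example 4.2 and write $\chi=x(\mathrm D)$, so that $\overline u_1(x)=0.4\chi$ and $\underline u_1(x)=-0.6\chi$. For $g\in(0,0.4]$, reaching the level $g$ in (2) requires
$$d\ge g,\qquad\chi\ge2.5g,\qquad t\ge g+0.6\chi+d\min\{\chi,1-\chi\}.$$
The best choice is $d=g$, $\chi=2.5g$ and $x'=\mathrm C$. Thus
$$G_i(t)\ge g\iff t\ge2.5g+g\min\{2.5g,\ 1-2.5g\}.$$
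With a common $\theta$, the efficient equal split $(0.2,0.2)$ is selected at $\theta^\star=1/3$. For $1/3\le\theta\le2/5$ we obtain $E(\theta)=[0,\frac{2}{5\theta}-1]^2$. In this game the surplus fades continuously, whereas in a social dilemma it drops to zero at once.

### 4.4 Excessive Risk Aversion Ends Reciprocity

We now turn from values to realized play.

**Theorem 4.7 (returns).**

1. *Suppose that $E(\alpha\theta)\ne\{0\}$ for some $\alpha>1$. Along every $\theta$-sequence, every $f\in F$ with $f>0$ is a limit of RQE returns.*
2. *In a social dilemma with $\theta_1\theta_2>1$, the probability that both players shirk tends to $1$ along every $\theta$-sequence, uniformly over all RQE and all states.*
3. *In a symmetric collaborative game, let the players have common parameters with $\vartheta:=(1-\gamma)\tau\epsilon>1$. Then every RQE has degree of free-riding at most*
$$\mathrm{sp}(c)\sqrt{\frac{2\,(\mathrm{sp}(u_1)+\epsilon\log n)}{\epsilon\,(\vartheta-1)}}.$$

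In a social dilemma, part 1 applies whenever $\theta_1\theta_2<1$, so parts 1 and 2 give a sharp transition.

Part 1 also clarifies the meaning of Theorem 4.4. Unequal arrangements remain equilibria all the way up to $\theta^\star$. What disappears is the free-rider's reason to prefer them, since it cannot count on a partner who has little at stake.

Finally, consider a symmetric collaborative game in which some $f>0$ in $F$ has $f_1\ne f_2$, and fix a small $\epsilon$. By parts 1 and 3, the risk aversion needed to make free-riding small in *all* equilibria is of order $1/(1-\gamma)$.

## 5 Conclusion

In repeated play, the effect of strategic risk aversion is governed by $(1-\gamma)\tau\epsilon$. At low levels the folk theorem survives. Near a critical level, the players agree on an efficient division of the surplus. In social dilemmas, any further increase destroys collaboration. These results suggest that risk aversion should be tuned jointly with the entropy coefficient and the discount factor.

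## Appendix A: Proofs for Section 4

Throughout, we write
$$\kappa_i=\tau_i\epsilon_j,\qquad\xi_i=(\epsilon_i+1/\tau_i)\log n,\qquad h=\frac{1-\gamma}{\gamma},\qquad\mathrm{val}_1(Q)=\max_x\min_bQ_1(x,b).$$
We suppress the index of a sequence of parameters. Along a $\theta$-sequence, $h\kappa_i\to\theta_i$, $\kappa_i\to\infty$, $\tau_i\to\infty$ and $\xi_i\to0$.

### A.1 Preliminaries

We first record the properties of $G_i$. It is nondecreasing, and it is continuous, as one sees by writing $d=\delta t$ with $\delta\in[0,1]$. Since $\underline u_i\le0$, we have $G_i(t)\le\min\{t,\max u_i\}$. Security strategies then show that $G_i(0)=0$. Pure actions with $d=t$ show that $G_i(t)=\max u_i$ for large $t$. Because $G_i(0)=0$, every nonzero point of $T(\theta)$ is strictly positive.

**Lemma A.1 (one stage).** *Let $(x,y)$ be an RQE of $Q$ with value $z$. Let $p\propto y\,e^{-\tau_1Q_1(x,\cdot)}$ and $q\propto x\,e^{-\tau_2Q_2(\cdot,y)}$ be the strategies of the adversaries of players 1 and 2. Then*
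$$x\propto e^{Q_1(\cdot,p)/\epsilon_1},\qquad y\propto e^{Q_2(q,\cdot)/\epsilon_2}.\tag{3}$$
*Define $\psi(b)=\tau_1^{-1}\log(1/y(b))$ and $\mathrm{reg}(b)=\max_{b'}Q_2(q,b')-Q_2(q,b)$. For all $b$ and all $\tilde x\in\Delta(\mathcal A_1)$:*

- *(a) $0\le\psi(b)-\mathrm{reg}(b)/\kappa_1\le(\log n)/\tau_1$, and $\mathrm{reg}(b)\le z_2-Q_2(q,b)$.*
- *(b) $z_1\le\min\{Q_1(x,y),\ Q_1(x,b)+\psi(b)\}+\epsilon_1\mathrm{Ent}(x)$.*
- *(c) $z_1\ge\min_{b'}Q_1(\tilde x,b')+\epsilon_1\mathrm{Ent}(\tilde x)$, and $z_1\ge\min_{b'}[Q_1(\tilde x,b')+\psi(b')]-(\log n)/\tau_1$.*
- *(d) $0\le z_1-\mathrm{val}_1(Q)\le\mathrm{sp}(Q_2)/\kappa_1+\xi_1$.*

*Proof.* The first term of (1) has gradient $Q_1(\cdot,p)$ in $x$. The entropy makes the maximizer interior, so (3) is the first-order condition.

By (3), $y(b)=e^{-\mathrm{reg}(b)/\epsilon_2}/Z$ with $1\le Z\le n$. This gives the first claim in (a). Dropping the KL term from $z_2$ gives
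$$z_2\ge Q_2(q,y)+\epsilon_2\mathrm{Ent}(y)=\epsilon_2\log\sum_be^{Q_2(q,b)/\epsilon_2}\ge\max_bQ_2(q,b),$$
which is the second claim.

At $(\tilde x,y)$, the first term of (1) lies between $\min_bQ_1(\tilde x,b)$ and $Q_1(\tilde x,y)$. It also equals $-\tau_1^{-1}\log\sum_be^{-\tau_1[Q_1(\tilde x,b)+\psi(b)]}$. It therefore lies below $\min_b[Q_1(\tilde x,b)+\psi(b)]$ by an amount in $[0,(\log n)/\tau_1]$. This proves (b) and (c). Part (d) follows from (a)–(c) and $\mathrm{reg}\le\mathrm{sp}(Q_2)$. ∎

**Lemma A.2.** *In every RQE of the repeated game, $(1-\gamma)V_i(s)\ge m_i$ at all states. For every initial distribution, $v_i\le f_i+\epsilon_i\log n$.*

*Proof.* At a state minimizing $V_i$, Lemma A.1(c) gives $\min V_i\ge m_i+\gamma\min V_i$. For the second claim, iterate the inequality $V_i(s)\le Q_i^s(\pi(s))+\epsilon_i\log n$ from Lemma A.1(b). ∎

We say that an RQE *spans* a set $X$ if $X\subseteq\operatorname{conv}\{(1-\gamma)V(s)\}_s$. Every point of $X$ is then an RQE value, by a suitable choice of $\rho_0$. The next lemma adapts the method of [9–11]. It allows the continuation value to jump between several discs. Let $B$ be the closed unit disc.

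**Lemma A.3 (building equilibria).** *Consider a sequence of parameters with $\gamma\to1$, a radius $r>0$, and finitely many centers $\omega^l\in\mathbb R^2$ that converge along the sequence to points $\bar\omega^l$. Assume the following for every unit vector $\lambda$ and every $l$ maximizing $\lambda\cdot\bar\omega^l$.*

> *There are a map $w:\mathcal A\to\mathbb R^2$ with $\lambda\cdot w\le0$ and a map $\sigma$ from $\mathcal A$ to the labels of the centers, both fixed along the sequence, such that the games*
> $$Q=u+w+(\omega^\sigma-\omega^l)/h$$
> *have RQE values $z$ that remain bounded and satisfy $\liminf\lambda\cdot z>\lambda\cdot\bar\omega^l+r$.*

*Then every compact subset $X$ of the interior of $\operatorname{conv}\{\bar\omega^l\}+rB$ is eventually spanned by an RQE.*

*Proof.* Let $W=\operatorname{conv}\{\omega^l\}+rB$. Let $\Omega$ be the set of points $\omega^l+r\lambda$ such that $|\lambda|=1$ and $l$ maximizes $\lambda\cdot\omega^l$. This set is compact, and $\operatorname{conv}\Omega=W$ because the two have the same support function. Say that $v':\mathcal A\to\mathbb R^2$ *generates* $v$ if $v/(1-\gamma)$ is an RQE value of $u+v'/h$.

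**Step 1: Eventually every point of $\Omega$ is generated by a map into $\operatorname{int}W$.** Otherwise there is a subsequence of counterexamples $v=\omega^l+r\lambda$ with $l$ fixed and $\lambda\to\bar\lambda$. Then $l$ maximizes $\bar\lambda\cdot\bar\omega^l$. Take $w,\sigma,Q,z$ from the hypothesis for $(\bar\lambda,l)$, and set
$$v'=\omega^\sigma+r\lambda+h(v-z+w).$$
Since $1+1/h=1/(1-\gamma)$, we have $u+v'/h=Q-z+v/(1-\gamma)$. So $v'$ generates $v$.

For each action pair, $\delta=v-z+w(a,b)$ is bounded and $\limsup\lambda\cdot\delta<0$. Hence, eventually,
$$|r\lambda+h\delta|^2=r^2+2rh\,\lambda\cdot\delta+h^2|\delta|^2<r^2.$$
Thus $v'$ maps into $\operatorname{int}W$, a contradiction.

**Step 2: Finitely many states suffice.** Fix parameters late enough in the sequence that Step 1 applies and $X\subset\operatorname{int}W$. If $v'$ generates $v$, then $v'+\delta/\gamma$ generates $v+\delta$ for any $\delta\in\mathbb R^2$. By compactness of $\Omega$, all its points are therefore generated by maps into one compact set $X'$ with $X\subseteq X'\subset\operatorname{int}W$.

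Cover $X'$ by finitely many squares contained in $W$. Each vertex is a finite convex combination of points of $\Omega$, so $X'\subseteq\operatorname{conv}S$ for some finite $S\subset\Omega$. Use $S$ as the state set, with $V(s)=s/(1-\gamma)$. If $v'$ generates $s$, let $P(\cdot\mid s,a,b)$ have mean $v'(a,b)$. Then $Q^s=u+v'/h$, which has an RQE $\pi(s)$ with value $V(s)$. ∎

### A.2 Proof of Theorem 4.1

Choose $r$ so that $v+rB$ lies in $\operatorname{int}F$ and strictly above $(m_1,m_2)$. Apply Lemma A.3 with the single center $v$, along any sequence $\gamma\to1$. For each unit vector $\lambda$, we need a game $Q$ with $\lambda\cdot Q\le\lambda\cdot u$ that has an RQE value $z$ with $\lambda\cdot z>\lambda\cdot v+r$.

Let $(a^*,b^*)$ maximize $\lambda\cdot u$, and let $u^*=u(a^*,b^*)$. It suffices to obtain $\lambda\cdot z\ge\lambda\cdot u^*$ up to an arbitrarily small error. For $\lambda=(-1,0)$, it suffices instead to bring $z_1$ arbitrarily close to $m_1$. Up to exchanging the players, there are four cases.

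**Case 1: $\lambda>0$.** Set $Q_1(a^*,\cdot)=u_1^*$ and $Q_2(\cdot,b^*)=u_2^*$. At each pair other than $(a^*,b^*)$, at least one coordinate of $Q$ is still free. Choose the free coordinates so that $\lambda\cdot Q=\lambda\cdot u$. By Lemma A.1(c), $z\ge u^*$, whatever the parameters $\tau_i,\epsilon_i$.

**Case 2: $\lambda=(\pm1,0)$.** Set $Q_1=u_1$ and $Q_2(a,b)=\epsilon_2\log\tilde y(b)$ for a full-support $\tilde y$. By (3), $y=\tilde y$.

For $\lambda=(1,0)$, we have $z_1\ge U_1(a^*,\tilde y)$, which tends to $u_1^*$ as $\tilde y$ concentrates on $b^*$. For $\lambda=(-1,0)$, Lemma A.1(b) gives $z_1\le\max_x\{u_1(x,\tilde y)+\epsilon_1\mathrm{Ent}(x)\}$. By the minimax theorem, the infimum of this bound over $\tilde y$ is $m_1$.

**Case 3: $\lambda<0$.** Set
$$Q=u+K\big(\mathbf 1\{a\ne a^*\}-\mathbf 1\{b\ne b^*\}\big)(\lambda_2,-\lambda_1),$$
so that $\lambda\cdot Q=\lambda\cdot u$. Each player pays a penalty proportional to $K$ for deviating. By (3), the deviation probabilities are exponentially small in $K$. Lemma A.1(b) then gives $\limsup_{K\to\infty}z_i\le u_i^*$ for both players.

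**Case 4: $\lambda_1>0>\lambda_2$.** For $K\ge1$, set $Q_2=u_2^*-K\mathbf 1\{b\ne b^*\}+M\mathbf 1\{a\ne a^*\}$, and define $Q_1-u_1^*$ by the following table.

| | $b=b^*$ | $b\ne b^*$ |
|---|---|---|
| $a=a^*$ | $0$ | $-L$ |
| $a\ne a^*$ | $-K$ | $K^2L$ |

Choose $L>0$ so large that $\lambda\cdot Q\le\lambda\cdot u$ on row $a^*$. Then choose $M$ so large that this also holds on the other rows.

Putting mass $K^{-2}$ on an action other than $a^*$, and the rest on $a^*$, guarantees player 1 at least $u_1^*-1/K$. So $z_1\ge u_1^*-1/K$. Since $\mathrm{reg}(b^*)=0$, Lemma A.1(a, b) also gives
$$z_1\le u_1^*-K(1-x(a^*))+\xi_1.$$
Hence $x(a^*)\to1$ as $K\to\infty$. By (3), $y(b^*)\to1$ as well. Lemma A.1(b) for player 2 now yields
$$z_2\le u_2^*+\tau_2^{-1}\log(1/x(a^*))+\epsilon_2\mathrm{Ent}(y)=u_2^*+o(1).$$
Thus $\lambda\cdot z\ge\lambda\cdot u^*-o(1)$. ∎

### A.3 Proof of Theorem 4.3

The outer bound follows from an inequality that holds for all parameters.

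**Proposition A.4 (the cap).** *In any RQE, let $s^1$ maximize $V_1$, and let $t=V_2(s^1)/\kappa_1$. Then*
$$(1-\gamma)V_1(s^1)\le G_1(t)+(1-\gamma)t+\|u\|/\kappa_1+\xi_1.$$

*Proof.* Write $\bar V=V_1(s^1)$, $t(s)=V_2(s)/\kappa_1\ge0$ and $\eta=\|u\|/\kappa_1+\xi_1$. Define $d$ by
$$\bar V-d=\max_s\,[V_1(s)-t(s)],$$
and let $s'$ attain this maximum. Then $0\le d\le t$.

Fix a state $s$, with $x$ and $q$ as in Lemma A.1. Let $V'(a,b)$ be the expectation of $V$ at the next state. For a column $b$, let $\ell=\min_aV_2'(a,b)/\kappa_1\ge0$. In every row, $V_1'(a,b)\le\bar V$. In a row attaining $\ell$, the definition of $d$ also gives $V_1'(a,b)\le\bar V-d+\ell$. That row has probability at least $\mu(x)$, so
$$V_1'(x,b)\le\bar V-\mu(x)\max\{d-\ell,0\}\le\bar V-d\mu(x)+\ell.$$
On the other hand, $Q_2^s(q,b)\ge-\|u\|+\gamma\kappa_1\ell$. By Lemma A.1(a),
$$\mathrm{reg}(b)/\kappa_1\le t(s)-\gamma\ell+\|u\|/\kappa_1.$$
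Lemma A.1(a, b) gives
$$V_1(s)\le u_1(x,b)+\gamma V_1'(x,b)+\mathrm{reg}(b)/\kappa_1+\xi_1.$$
When we substitute the two bounds, the terms in $\ell$ cancel. Minimizing over $b$, we obtain
$$V_1(s)\le\underline u_1(x)+\gamma\bar V+t(s)-\gamma d\mu(x)+\eta.\tag{4}$$
Choosing instead a column of zero regret gives
$$V_1(s)\le\overline u_1(x)+\gamma\bar V+\eta.\tag{5}$$

Now let $x$ and $x'$ be player 1's mixed actions at $s^1$ and $s'$. Apply (4) and (5) at $s^1$, and (4) at $s'$:
$$(1-\gamma)\bar V\le\min\big\{\overline u_1(x),\ \underline u_1(x)+t-\gamma d\mu(x),\ \underline u_1(x')+d-\gamma d\mu(x')\big\}+\eta.$$
Replacing $\gamma d$ by $d$ changes the minimum by at most $(1-\gamma)t$. The result follows from (2). ∎

The next proposition shows that the cap is attained in the limit.

**Proposition A.5 (attaining the cap).** *Let $\alpha>1$, and let $v^\circ\in T(\alpha\theta)$ satisfy $v^\circ>0$. Along every $\theta$-sequence, every compact set $X\subset(0,v_1^\circ)\times(0,v_2^\circ)$ is eventually spanned by an RQE.*

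*Proof.* **Step 1: The centers.** Choose $\rho\in(1/\alpha,1)$ close to $1$ and set $\hat v=\rho v^\circ$. Then choose $\beta>0$ small. We can arrange that $X\subseteq[\beta,\hat v_1]\times[\beta,\hat v_2]$ and that
$$t_i:=(\hat v_j-\beta)/\theta_i\ \ge\ v_j^\circ/(\alpha\theta_i).$$
Hence $G_i(t_i)\ge v_i^\circ$. Let $(x_i,x_i',d_i)$ attain the maximum in (2) at $t_i$. Fix a radius $0<r<\min\{\beta,\ v_1^\circ-\hat v_1,\ v_2^\circ-\hat v_2\}$ and the four centers
$$\omega^{++}=\hat v,\quad\omega^{+-}=(\hat v_1-hd_1,\ \beta),\quad\omega^{-+}=(\beta,\ \hat v_2-hd_2),\quad\omega^{--}=(\beta,\beta).$$
They converge to the corners of a rectangle containing $X$. It remains to check the hypothesis of Lemma A.3. We treat the directions up to exchanging the players.

**Step 2: Directions that need no jump.** In this step $\sigma\equiv l$.

- If $\lambda>0$, use the game from Case 1 of Appendix A.2. Since $v^\circ\in F^+$, we get $\lambda\cdot z\ge\max\lambda\cdot u\ge\lambda\cdot v^\circ>\lambda\cdot\hat v+r$.
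- If $\lambda\le0$, take $w=0$. Then $z\to0$ by Lemma A.1(d), while $\lambda\cdot\bar\omega^l+r\le-\beta+r<0$.
- If $\lambda_1>0>\lambda_2$, fix an action $a^0$ and take $w=M\mathbf 1\{a=a^0\}(-\lambda_2,\lambda_1)$. Then $\mathrm{val}_1(Q)\ge M|\lambda_2|-\|u\|$ and $\mathrm{val}_2(Q)\le\|u\|$. Since $z_i\to\mathrm{val}_i(Q)$ by Lemma A.1(d), a large fixed $M$ suffices.

The remaining direction is $\lambda=(1,0)$, which is maximized at $\bar\omega^{+-}$ and $\bar\omega^{++}$. Since $G_1(t_1)>\hat v_1+r$, it suffices to show at each of them that $z$ is bounded and $\liminf z_1\ge G_1(t_1)$. Put $J=(\hat v_2-\beta)/h$. Then
$$(\omega^{++}-\omega^{+-})/h=(d_1,J),\qquad J/\kappa_1\to t_1.$$

**Step 3: The center $\omega^{+-}$.** Let $a^\dagger$ be a least likely action under $x_1'$. Take $w=0$. Let $\sigma$ stay at $\omega^{+-}$ if $a=a^\dagger$, and jump to $\omega^{++}$ otherwise. Then
$$Q=u+\mathbf 1\{a\ne a^\dagger\}\,(d_1,J).$$
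By Lemma A.1(c),
$$z_1\ge\underline u_1(x_1')+d_1-d_1\mu(x_1')\ge G_1(t_1).$$
The matrix $Q_1$ is fixed, so $z_1$ is bounded. Moreover, $0\le\mathrm{val}_2(Q)\le\|u\|$. Lemma A.1(d) for player 2 involves only $\mathrm{sp}(Q_1)$, so $z_2$ is bounded too.

**Step 4: The center $\omega^{++}$.** Now let $a^\dagger$ be a least likely action under $x_1$, and let $b^*$ maximize $u_1(x_1,\cdot)$. Take $w=(0,-K)\mathbf 1\{a=a^\dagger\}$ with $K=2\|u\|+1$. Let $\sigma$ jump to $\omega^{+-}$ if $a=a^\dagger$ and $b\ne b^*$, and stay otherwise. Then
$$
\begin{aligned}
Q_1&=u_1-d_1\mathbf 1\{a=a^\dagger,\ b\ne b^*\},\\
Q_2&=u_2-K\mathbf 1\{a=a^\dagger\}-J\,\mathbf 1\{a=a^\dagger,\ b\ne b^*\}.
\end{aligned}
$$
Take any RQE $(x,y)$ of this game. Its value is bounded by Lemma A.1(b, c), since $Q_1$ is fixed, $Q_2\le\|u\|$, and $b^*$ guarantees player 2 at least $-\|u\|-K$.

We claim that player 2's adversary concentrates on $a^\dagger$. For $a\ne a^\dagger$ we have $Q_2(a,y)-Q_2(a^\dagger,y)\ge1$, and (3) gives $x(a)/x(a^\dagger)\le e^{\mathrm{sp}(Q_1)/\epsilon_1}$. Therefore
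$$\frac{q(a)}{q(a^\dagger)}\le\exp\Big(-\tau_2\big(1-\mathrm{sp}(Q_1)/\kappa_2\big)\Big)\to0,$$
which proves the claim.

For $b\ne b^*$ we have $\mathrm{reg}(b)\ge q(a^\dagger)J-2\|u\|$. By Lemma A.1(a), $\liminf\psi(b)\ge t_1$. Also $\psi(b^*)\ge0$. The second bound in Lemma A.1(c), with $\tilde x=x_1$, gives
$$\liminf z_1\ge\min\{\overline u_1(x_1),\ \underline u_1(x_1)-d_1\mu(x_1)+t_1\}\ge G_1(t_1).\qquad∎$$

*Proof of Theorem 4.3.* **Part 1.** Suppose that RQE values converge to $v$ along a subsequence. In each RQE, let $s^i$ maximize $V_i$. Passing to a further subsequence, we may assume that $(1-\gamma)V(s^i)\to v^i$. By Lemma A.2, the points $v,v^1,v^2$ lie in $F^+$. Maximality and Proposition A.4 give
$$\max\{v_i,\ v_i^j\}\le v_i^i\le G_i(v_j^i/\theta_i)\qquad(i=1,2).$$
In particular,
$$v_2^1\le v_2^2\le G_2(v_1^2/\theta_2)\le G_2(v_1^1/\theta_2).$$
So $v^1\in T(\theta)$, and likewise $v^2\in T(\theta)$.

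If $v_j\le v_j^i$ for some $i$, then $v\le v^i$, and so $v\in E(\theta)$. Otherwise $v_i\le G_i(v_j^i/\theta_i)\le G_i(v_j/\theta_i)$ for both $i$, and so $v\in T(\theta)$.

**Part 2.** By Lemma A.1(d), the values of the one-state repetition tend to $0$. Any other point of $E(\alpha\theta)$ lies in the closure of a box covered by Proposition A.5.

**Convergence.** The values are bounded, so parts 1 and 2 give Hausdorff convergence whenever $E(\theta)$ is the closure of $\bigcup_{\alpha>1}E(\alpha\theta)$. Fix a ray $\{\alpha\theta^0:\alpha>0\}$ and suppose that this condition fails at $\alpha_0\theta^0$. Then some open disc $O$ with rational center and radius satisfies
$$\alpha_0=\max\{\alpha:\ E(\alpha\theta^0)\cap O\ne\emptyset\}.$$
There are only countably many such discs. ∎

### A.4 Proof of Theorem 4.4

By the properties of $G_i$, the number $t_i=\min\{t:G_i(t)\ge f_i^\star\}$ exists, is positive, and satisfies $G_i(t_i)=f_i^\star$. Since $f_j^\star/\theta_i^\star=t_i$, we have $f^\star\in T(\theta^\star)$.

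Suppose that $v\in T(\theta^\star)$ has $v_i>f_i^\star$. Efficiency of $f^\star$ gives $v_j\le f_j^\star$. Then $v_i\le G_i(t_i)=f_i^\star$, a contradiction. This identifies $E(\theta^\star)$.

For claim 1, Theorem 4.3(2) shows that $f^\star$ is a limit of RQE values along any $\alpha\theta^\star$-sequence with $\alpha<1$. By Lemma A.2, every limit point of the corresponding returns lies in $F$ and is at least $f^\star$. By efficiency, it equals $f^\star$.

For claim 2, the compact sets $T(\alpha\theta^\star)$ decrease to $T(\theta^\star)$ as $\alpha\uparrow1$, because each $G_i$ is continuous. For $\alpha$ close to $1$, all their points therefore satisfy $v_i\le f_i^\star+\eta/2$. The claim follows from Theorem 4.3(1). ∎

### A.5 Proof of Theorem 4.7

**Part 1.** By Proposition A.5, there are $v$ with $0<v<f$ and $r>0$ such that the disc $v+rB$ is eventually spanned by an RQE. We enlarge this RQE by new states that cannot be reached from the old ones.

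Write $f=\sum_{\mathbf a\in\mathcal A}\nu(\mathbf a)u(\mathbf a)$ for a distribution $\nu$. For each action pair $\mathbf a$, add a state $s_{\mathbf a}$ with
$$V(s_{\mathbf a})=\frac{v}{1-\gamma}+u(\mathbf a)-f.$$
Drawing a new state according to $\nu$ gives the normalized value $v$.

For each $\mathbf a$, define a matrix game $Z$ by
$$Z_i=\begin{cases}f_i-v_i&\text{if both players follow }\mathbf a,\\0&\text{if only }j\text{ deviates},\\-h^{-1/2}&\text{if }i\text{ deviates}.\end{cases}$$
At $s_{\mathbf a}$, the players use an RQE of $Z$, whose value we call $\zeta$. Since $\mathrm{val}_i(Z)=0$ and $h^{-1/2}/\kappa_i\to0$, Lemma A.1(d) gives $\zeta\to0$. By (3), each player deviates with probability at most $n\exp(-h^{-1/2}/\epsilon_i)=o(h)$.

The equilibrium condition at $s_{\mathbf a}$ holds if $Q^{s_{\mathbf a}}=Z-\zeta+V(s_{\mathbf a})$. This requires the expected normalized continuation values to be
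$$v'=v+h\big(Z-\zeta+v-f+u(\mathbf a)-u\big).$$
After any pair other than $\mathbf a$, we have $v'\to v$. A lottery over the old states therefore eventually implements $v'$.

After $\mathbf a$, we have $v'=v-h\zeta$. With probability $h|\zeta|/r=o(h)$, move to a lottery over the old states with normalized value $v-r\zeta/|\zeta|$. Otherwise, draw a new state according to $\nu$. The mean is $v-h\zeta$, as required. If $\zeta=0$, the first branch is absent.

Start from $\nu$. Play agrees with independent draws from $\nu$ until an event whose probability per step is $o(1-\gamma)$. The return therefore converges to $f$.

**A bound for parts 2 and 3.** Let $D_i=\max_sV_i(s)-m_i/(1-\gamma)$. By Lemma A.2, $\mathrm{sp}(V_i)\le D_i$. By Lemma A.1(a, b), at every state $s$ and for every $b$,
$$0\le V_1(s)-\frac{m_1}{1-\gamma}\le u_1(x,b)+\epsilon_1\mathrm{Ent}(x)-m_1+\gamma D_1+\frac{\mathrm{reg}(b)+\epsilon_2\log n}{\kappa_1}.\tag{6}$$

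**Part 2.** Apply (6) with $b=0$ at a state maximizing $V_1$. We have $u_1(x,0)=\underline u_1(x)$, and dominance gives $\mathrm{reg}(0)\le D_2$. Doing the same for player 2, we obtain
$$(1-\gamma)\kappa_iD_i\le D_j+\epsilon_j\log n\qquad(i=1,2).$$
Since $\theta_1\theta_2>1$, it follows that $D_1,D_2=O(\epsilon_1+\epsilon_2)$, uniformly over RQE.

Let $g>0$ be the smallest margin by which shirking dominates another action. By (3), player $i$ fails to shirk with probability at most $n\,e^{-(g-D_i)/\epsilon_i}$, which tends to zero.

**Part 3.** Let $D=\max_iD_i$, $C=\mathrm{sp}(u_1)+\epsilon\log n$ and $\Phi(x)=\underline u_1(x)+\epsilon\,\mathrm{Ent}(x)$. The maximum of $\Phi$ is $m=m_1=m_2$. In (6), choose $b$ to minimize $u_1(x,b)$ and use $\mathrm{reg}(b)\le\mathrm{sp}(u_1)+D$. For either player $i$, with mixed action $x$ at $s$, this gives
$$0\le V_i(s)-\frac m{1-\gamma}\le\Phi(x)-m+\gamma D+(1-\gamma)\frac{C+D}{\vartheta}.$$
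For the player and state attaining $D$, we get $D\le C/(\vartheta-1)$. Substituting this back yields $m-\Phi(x)\le C/(\vartheta-1)$ for both players at every state.

We conclude as in the one-shot argument of [1]. By Pinsker's inequality, $\Phi$ is $\epsilon$-strongly concave in the $\ell_1$ norm. Both players' mixed actions therefore lie within $\sqrt{2C/(\epsilon(\vartheta-1))}$ of its unique maximizer. At each state, their expected costs differ by at most $\frac12\mathrm{sp}(c)\|x-y\|_1$. Averaging over time gives the bound. ∎

## Appendix B: Limitations

Our results concern two players who repeat a fixed matrix game with observed actions and public randomization. They do not cover larger teams or state-dependent rewards, and so they do not apply directly to the benchmarks in [1]. Theorem 4.3 assumes vanishing entropy regularization, and at exceptional $\theta$ it gives only inner and outer bounds. Finally, we describe which equilibria exist and how the players rank them, and we make no claim about which ones a learning algorithm finds. Some of our equilibria are held together by a player's fear of an action that the partner almost never takes, as in Step 4 of Proposition A.5. The RQE objective permits this, but such equilibria may be hard to learn.
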